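\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\dx}{\,\mathrm{d}x}

\title{A short proof of structural identifiability for
aggregation--diffusion equations from steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation--diffusion equations involve an interaction kernel and an external potential, both of which must often be inferred from observed densities. Loman, Salmaniw, Le\'on Villares, Carrillo and Baker recently proved that, on the one-dimensional torus and under conditions on Fourier coefficients, one steady state determines the kernel when the potential is known, and two steady states determine both functions. They also showed that one steady state never determines both. Here, we give a self-contained proof of their theorem in a few lines. It rests on the fact that a steady state, multiplied by its integrating factor, is both monotone and periodic. No positivity theorem, fixed-point theory or energy identity is needed. The argument also provides explicit reconstruction formulae, shows that the Fourier conditions are necessary, and applies to kernels that are merely integrable.
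\end{abstract}

\section{Introduction}

Aggregation--diffusion equations describe populations whose members move at random, attract or repel one another, and respond to their surroundings. They are used to model chemotaxis, swarming, opinion formation and synchronisation~\cite{CCY,CGPS}. In such applications the density is usually much easier to measure than the forces that shape it, and it may be available only after it has settled to equilibrium.

This leads to an inverse problem: to find the interaction kernel and the external potential from steady states. Before any fitting is attempted, one should know whether exact data would determine these functions at all. This property is called structural identifiability~\cite{LBB,SB}. Loman et al.~\cite[Theorem~3.2]{Loman} established it, one Fourier mode at a time, for the equation with linear diffusion on the one-dimensional torus, and used the result to interpret their neural network reconstructions. Their proof, the only one known to us, quotes a positivity theorem for steady states and then integrates the difference of the equations satisfied by two competing models.

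In this work, we prove the same theorem from the product rule and the basic properties of Fourier series. We first show directly that each steady state imposes one linear equation on the unknowns at each mode. Both identifiability statements are then read off from this equation. The tools are classical, and the saving comes from applying an integrating factor at the outset, which makes both the positivity theorem and the comparison of two models unnecessary.

\section{The aggregation--diffusion equation}\label{sec:model}

Let $\T=\mathbb{R}/L\mathbb{Z}$ with $L>0$, and regard functions on $\T$ as real, $L$-periodic functions on $\mathbb{R}$. The model studied in~\cite{Loman} is
\begin{equation}\label{eq:model}
  \partial_t u=\partial_x^2u+\kappa\,\partial_x\bigl(u\,\partial_x[W*u]\bigr)+\partial_x(u\,\partial_xV),
  \qquad x\in\T,\ t>0,
\end{equation}
where $W$ is the interaction kernel, $\kappa\ge0$ its strength, $V$ the external potential, and $*$ denotes convolution over $\T$. In terms of the effective kernel $\cW=\kappa W$, the stationary equation is
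\begin{equation}\label{eq:SS}
  (u'+u\,\Phi')'=0,\qquad \Phi:=\cW*u+V .
\end{equation}
We call $(\cW,V)$ \emph{admissible} if it satisfies the hypothesis of~\cite{Loman}, namely
\begin{equation}\label{eq:hyp}
  \cW,V\in H^2(\T),\qquad \cW\text{ even}.
\end{equation}
A \emph{steady state} is a function $u\in H^1(\T)$ with $\int_\T u\dx=1$ that solves Equation~\eqref{eq:SS} weakly, which means that $u'+u\Phi'$ is constant almost everywhere. We assume nothing about the sign of $u$. Since $u$ and $\Phi$ belong to $H^1(\T)$, they are absolutely continuous, and so is $ue^{\Phi}$; its derivative is given almost everywhere by the product and chain rules.

For $k\in\mathbb{Z}$ we write $\wt g(k)=\int_\T g(x)e^{-2\pi ikx/L}\dx$, so that $\wt{f*g}=\wt f\,\wt g$. Recall that the coefficients with $k\ne0$ determine an integrable function up to an additive constant.

\section{Structural identifiability}\label{sec:ident}

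One pair $(\cW,V)$ may have several steady states, so we phrase identifiability in terms of the profiles that have actually been observed. This is how the injectivity of the observation map is interpreted in the proofs of~\cite{Loman}.

\begin{definition}[Structural identifiability]\label{def:ident}
An admissible pair is \emph{compatible} with a collection of profiles if each of them is a steady state for that pair. A quantity depending on $(\cW,V)$ is \emph{structurally identifiable} from these profiles if it has the same value for all compatible pairs. When $V$ is known, only pairs with that potential are considered.
\end{definition}

Adding a constant to $\cW$ or to $V$ does not alter Equation~\eqref{eq:SS}. As in~\cite{Loman}, these functions are therefore to be identified up to additive constants, and only the modes $k\neq0$ are in question. Equivalently, one may prescribe the means of $\cW$ and $V$, in which case their zero modes are known in advance. The following is \cite[Theorem~3.2]{Loman}, without the unneeded assumption that the profiles are non-trivial.

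\begin{theorem}\label{thm:main}
Let $u$, $u_1$ and $u_2$ be steady states for an admissible pair $(\cW,V)$, and let $k\in\mathbb{Z}\setminus\{0\}$.
\begin{enumerate}[(i)]
\item \textbf{One profile, known potential.} If $V$ is known and $\wt u(k)\ne0$, then $\wt\cW(k)$ is structurally identifiable from $u$. If this holds for every $k\ne0$, then so is $\cW$.
\item \textbf{One profile, unknown potential.} The pair $(\cW,V)$ is never structurally identifiable from $u$ alone.
\item \textbf{Two profiles, unknown potential.} If $\wt{u_1}(k)\ne\wt{u_2}(k)$, then $(\wt\cW(k),\wt V(k))$ is structurally identifiable from $(u_1,u_2)$. If this holds for every $k\neq0$, then so is $(\cW,V)$.
\end{enumerate}
\end{theorem}

The proof shows that, at each mode $k$, a steady state supplies one point on the line with slope $\wt\cW(k)$ and intercept $\wt V(k)$. A line is fixed by two points, or by its intercept and one further point, but not by a single point.

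\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $u$ be a steady state for any admissible pair $(\cW,V)$. By Equation~\eqref{eq:SS}, there is a constant $c$ such that
\[
  (ue^{\Phi})'=(u'+u\Phi')\,e^{\Phi}=c\,e^{\Phi}.
\]
Thus $ue^\Phi$ is monotone on $\mathbb{R}$. Being periodic, it is constant, and this constant is positive because $\int_\T u\dx=1$. Taking logarithms and then Fourier coefficients gives
\begin{equation}\label{eq:line}
  \wt\cW(k)\,\wt u(k)+\wt V(k)=-\wt{\log u}(k),\qquad k\ne0 .
\end{equation}

\subsubsection*{(i) One profile, known potential}

By Equation~\eqref{eq:line}, every compatible kernel satisfies
\begin{equation}\label{eq:one}
  \wt\cW(k)=-\frac{\wt{\log u}(k)+\wt V(k)}{\wt u(k)},
\end{equation}
and the right-hand side is known. If this formula applies at all $k\ne0$, it determines $\cW$.

\subsubsection*{(ii) One profile, unknown potential}

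Take any even $\cW_0\in H^2(\T)$ and set $V_0:=V+(\cW-\cW_0)*u\in H^2(\T)$. Then $\cW_0*u+V_0=\Phi$, so $u$ is a steady state for $(\cW_0,V_0)$. Hence every admissible kernel occurs in a compatible pair.

\subsubsection*{(iii) Two profiles, unknown potential}

Subtracting Equation~\eqref{eq:line} for $u_2$ from the same equation for $u_1$, we see that every compatible pair satisfies
\begin{equation}\label{eq:two}
  \wt\cW(k)=-\frac{\wt{\log u_1}(k)-\wt{\log u_2}(k)}{\wt{u_1}(k)-\wt{u_2}(k)},
  \qquad
  \wt V(k)=-\wt{\log u_1}(k)-\wt\cW(k)\,\wt{u_1}(k).
\end{equation}
If these formulae apply at all $k\ne0$, they determine $(\cW,V)$. \qed

\bigskip

It is worth locating the saving over the original argument. The proof in~\cite{Loman} starts from the equation in the form $(u(\log u+\Phi)')'=0$ and later divides by $u$, so it needs $u>0$ in advance. For this it relies on an adaptation to nonzero $V$ of~\cite[Theorem~2.3]{CGPS}. There, positivity is deduced from the Gibbs form $u=e^{-\Phi}/\int_\T e^{-\Phi}\dx$, which in turn comes from a uniqueness argument for a linear elliptic problem in a weighted Sobolev space. With positivity in hand, the proof in~\cite{Loman} subtracts the equations for two kernels, integrates twice, and eliminates the two constants of integration. It then repeats these steps for part~(iii), where they lead back to the Gibbs form. Above, the Gibbs form and positivity are obtained together from monotonicity, and this round trip disappears. The differential equation is integrated for one model only, and no constant of integration has to be evaluated.

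We claim no novelty for the individual ingredients. The factor $e^\Phi$ is the textbook device for stationary Fokker--Planck equations in one dimension, including periodic ones~\cite[Chapters~5 and~11]{Risken}. Deconvolving the logarithmic derivative of an invariant density is the basis of the statistical estimators on the real line in~\cite{ABPPZ,BPP}, and Equation~\eqref{eq:one} is the periodic, noise-free version of that idea. The compensation of the kernel by the potential in part~(ii) is taken from~\cite{Loman}, and the denominator in Equation~\eqref{eq:two} is the determinant that appears there. For related results with other kinds of data, see~\cite{DMH,NPR} on time-dependent observations and~\cite{HMZ} on equilibria of finitely many particles.

\section{Sharpness and extensions}

We record two by-products of the proof. Neither is needed for Theorem~\ref{thm:main}.

\subsection{The Fourier conditions are also necessary}

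Loman et al.\ observe that their sufficient condition carries over to more than two profiles. A single cosine gives the converse.

\begin{proposition}\label{prop:sharp}
Let $u_1,\dots,u_J$, with $J\ge1$, be the observed steady states of an admissible pair, and let $k\ne0$.
\begin{enumerate}[(i)]
\item If $V$ is known, then $\wt\cW(k)$ is structurally identifiable if and only if the numbers $\wt{u_j}(k)$ are not all zero.
\item If $V$ is unknown, then $(\wt\cW(k),\wt V(k))$ is structurally identifiable if and only if the numbers $\wt{u_j}(k)$ are not all equal.
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. Conversely, suppose that $\wt{u_j}(k)=a$ for all $j$, and let $Q(x)=\cos(2\pi kx/L)$. Then $(Q*u_j)(x)=\operatorname{Re}(ae^{2\pi ikx/L})$ does not depend on $j$. Replacing $(\cW,V)$ by the admissible pair $(\cW+Q,\,V-Q*u_1)$ therefore leaves every $\cW*u_j+V$ unchanged, while $\wt\cW(k)$ increases by $L/2$. If $a=0$, then $V$ is unchanged as well.
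\end{proof}

\subsection{The proof covers rough kernels and varying interaction strengths}

The derivation of Equation~\eqref{eq:line} requires only that $u,\Phi\in H^1(\T)$. Convolution with $u\in H^1(\T)$ maps $L^1(\T)$ into $H^1(\T)$, because $(\cW*u)'=\cW*u'$. Consequently, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} hold, with the same proofs, when the admissible class in Equation~\eqref{eq:hyp} is enlarged to $\cW\in L^1(\T)$ and $V\in H^1(\T)$, with or without evenness. This includes the top-hat and triangular kernels, which are used in the computations of~\cite{Loman} but do not belong to $H^2(\T)$.

Some of those computations also combine steady states $u_1$ and $u_2$ that share $W$ and $V$ but have different, known strengths $\kappa_1$ and $\kappa_2$. Applying Equation~\eqref{eq:line} with $\cW=\kappa_jW$ and subtracting yields
\[
  \wt W(k)\bigl[\kappa_1\wt{u_1}(k)-\kappa_2\wt{u_2}(k)\bigr]=\wt{\log u_2}(k)-\wt{\log u_1}(k),\qquad k\neq0 .
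\]
Hence $\wt W(k)$, and then $\wt V(k)$, are determined whenever $\kappa_1\wt{u_1}(k)\ne\kappa_2\wt{u_2}(k)$.

\section{Discussion}

We have reduced the identifiability theorem of~\cite{Loman} to a single linear relation, Equation~\eqref{eq:line}, and derived that relation from the fact that a monotone periodic function is constant. The resulting formulae express the unknown coefficients in terms of the data, without differentiating the profiles. They also indicate which observations are useful, since an error in a numerator is divided by $\wt u(k)$ in Equation~\eqref{eq:one} and by $\wt{u_1}(k)-\wt{u_2}(k)$ in Equation~\eqref{eq:two}. This is consistent with the finding in~\cite{Loman} that nearly identical profiles give poor reconstructions.

Like the original theorem, our result concerns exact data, linear diffusion and one space dimension. Linear diffusion is what provides the integrating factor, and the monotonicity argument is one-dimensional. With noisy data the formulae would have to be regularised, because their denominators tend to zero as $|k|\to\infty$. We have not addressed that problem here.

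\end{document}
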